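# On the Capacity Requirement of Source Routing and Rerouting in Multi-hop Networks with a Common Destination and Deadline

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online policies for deadline-constrained traffic make up for unknown future arrivals with extra link capacity. Deng and Hou showed that multiplying large capacities by $\ln L+\ln\theta$ is enough to deliver $1-1/\theta$ as many packets as the offline optimum, where $L$ is the length of the longest route. We ask how far this can be improved when all packets have the same destination and the same deadline, and arrive in $K$ slots that are announced in advance. For large capacities, $\theta\ge2$, and $\min\{K,L\}\ge(2+\log_2\theta)^3$, we determine the answer up to constant factors. Policies that fix each route at the source, as theirs do, need a factor of $\Theta(\min\{\log L+\log\theta,\ \log K\cdot\log\theta\})$. Policies that may reroute packets in transit need only $\Theta(\log\min\{K,L\}+\log\theta)$. On long routes, rerouting therefore turns a product of logarithms into a sum. Both lower bounds hold for randomized policies that may drop packets at any time, on inputs where every packet could have been delivered.

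## I. Introduction

Many sensing and control systems operate in frames. Sensors report at a few scheduled instants, and every report must reach a controller before the frame ends. The operator knows the network and the reporting instants, but not which sensors will have something to report. To deliver nearly all reports despite this uncertainty, the operator installs more capacity than an offline schedule would need.

Deng and Hou [1] have studied how much redundancy is enough. When capacities are large, their policy delivers a $1-1/\theta$ fraction of the offline optimum with $\ln L+\ln\theta$ times the capacity. Their lower bound uses a frame of the kind just described, with one destination and one deadline. It equals $\ln L+\ln\theta-\ln(L+2\theta-1)$, which never exceeds $\ln\theta$.

This leaves open whether long routes cost anything in such a frame. There is reason to hope that they do not, since all packets are interchangeable and the offline problem is an ordinary maximum flow. It also leaves open whether anything is lost by choosing routes at the source, as all three policies in [1] do. This paper answers both questions for frames with one destination, one deadline, and $K$ announced arrival slots.

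We first propose a policy that reroutes packets in transit. Its redundancy approaches $\ln\min\{K,L\}+\ln\theta$ as capacities grow. The policy charges a packet once for each interval between arrival slots, however many links the packet crosses in that interval.

Next, we show that both terms are needed up to constant factors, provided that $\min\{K,L\}\ge(2+\log_2\theta)^3$. Without redundancy, every online policy has competitive ratio $\Omega(\log\min\{K,L\})$ on a series-parallel network with equal and arbitrarily large capacities.

Our main lower bound shows that source routing cannot match the new policy. For all positive integers $n$ and $s$, we construct a frame with $s2^n$ arrival slots and routes of at most $8^{ns}$ links. In this frame, every source-routed policy needs redundancy $ns/32$ to lose at most a $2^{-s-4}$ fraction of the packets. Thus each halving of the loss costs a source-routed policy $\Omega(n)$ further units of capacity, while it costs a rerouting policy at most one.

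Finally, we give a source-routed policy with redundancy $O(\log K\cdot\log\theta)$ when all capacities are at least $K$. Together with the policy of [1], it shows that our lower bound has the right order. For example, when $K=\theta=2^{\sqrt{\log_2L}}$ and capacities are large, source routing needs $\Theta(\log L)$ and rerouting needs $\Theta(\sqrt{\log L})$.

Section II discusses earlier work, and Section III gives the model. Section IV presents the rerouting policy. Sections V and VI prove the two lower bounds. Section VII presents the source-routed policy and combines the results. Section VIII concludes.

## II. Related Work

Mao, Koksal, and Shroff [3] have studied online scheduling of packets with prescribed routes and hard deadlines, and proved an $\Omega(\log L)$ lower bound on the competitive ratio. Deng and Hou [1] have added route selection and capacity redundancy. Their bounds are within a factor of about two when $L$ and $\theta$ grow proportionally, and the journal version with Zhao [2] reports the same factor. Their policy uses exponential link prices, as do Awerbuch, Azar, and Plotkin [4] and Buchbinder and Naor [5]. Tröbst and Udwani [6] have shown that the optimal ratio is $(1+o(1))\ln L$ for fractional online packing of sets of size $L$. The lower bounds in [3], [4], and [6] use requests with different endpoints or prescribed resources.

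Fewer results cover interchangeable packets. Lavastida *et al.* [7] have studied online flow to one sink in layered networks. They prove a lower bound linear in the depth for deterministic integral algorithms with unit capacities. Hathcock *et al.* [8] have obtained a $1-1/e$ guarantee for fractional online assignment under submodular constraints. Their model includes single-sink flows in which the accepted sources need only remain jointly routable. In our model, packets move before later arrivals are known, and Section V shows that no constant guarantee is then possible. Feng and Niazadeh [9] have found the optimal ratio for fractional bipartite matching with $K$ batches. Like theirs, our first algorithm solves one convex optimization problem per batch.

Our constructions use two known ingredients. The fork in Section V is a version of the nested-set adversary for load balancing and $b$-matching [10], [11], which also underlies the lower bound in [1]. The doubling operation produces the diamond graphs of Imase and Waxman [12]. Bartal and Leonardi [13] have used recursive networks to prove lower bounds for routing between many pairs of nodes. Our contribution is to make these ingredients work for the throughput of a single commodity, and to nest them so that the two logarithms multiply.

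## III. System Model

We use the model of [1]. The network is a directed graph in which link $l$ has a positive integer capacity $C_l$. Let $C_{\min}=\min_lC_l$, and let $L$ be an upper bound on the number of links in a simple path. Time is slotted. A packet that arrives in slot $t$ can be transmitted in slot $t$, each transmission takes one slot, and packets can wait at nodes.

Throughout the paper, all packets must reach the same node $D$ by the end of the same slot $T$. Packets arrive only in slots $t_1<\dots<t_K\le T$. We call the network, together with $D$, $T$, and these slots, a *frame*. A policy knows the frame in advance, and learns the arrivals of a slot at the beginning of that slot. We write $\Lambda=\min\{K,L\}$, and $\log$ denotes the logarithm to base two.

Let $\Gamma_{opt}$ be the largest number of packets that can be delivered offline with capacities $C_l$. This is a maximum flow in the time-expanded network, so it equals the linear programming benchmark of [1].

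**Definition 1.** A policy has *redundancy* $R\ge1$ if it sends at most $RC_l$ packets over each link $l$ in each slot. For $\theta\ge2$, it is *$\theta$-reliable* if, for every fixed arrival sequence, it delivers at least $(1-1/\theta)\Gamma_{opt}$ packets in expectation.

**Definition 2.** A policy is *source-routed* if, in the slot in which a packet arrives, it either rejects the packet or fixes its path to $D$. It may choose transmission times and drop the packet later.

**Definition 3.** $R_{all}(K,L,\theta)$ is the infimum of all $R$ such that every frame with parameters $K$ and $L$ and sufficiently large $C_{\min}$ admits a $\theta$-reliable online policy with redundancy $R$. The quantity $R_{src}(K,L,\theta)$ is defined in the same way for source-routed policies.

We use one result from [1]. Its Theorem 1 gives a source-routed policy that, with redundancy $R$, delivers at least $\Gamma_{opt}/(1+\frac{L}{d-1})$ packets, where $d=(1+1/C_{\min})^{RC_{\min}}$. Since $d\ge2^R$, we have
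$$R_{src}(K,L,\theta)\le\lceil\log(L\theta)\rceil. \tag{1}$$

## IV. An Online Algorithm with Rerouting

### A. Algorithm Description

Let $t_{K+1}=T+1$, and call slots $t_i,\dots,t_{i+1}-1$ *epoch* $i$. Fix positive integers $B$ and $Z$. We divide the available capacity of link $l$ into $Z$ *tiers*, each of capacity $\lceil C_l/B\rceil$. Let $\gamma=1+1/B$. A packet pays the toll
$$\tau_z=\gamma^{z-Z-1}$$
to use tier $z$ for one epoch, and pays $\tau_{Z+1}=1$ to be dropped.

The *planning network* has a sink $\bot$ and a *boundary node* $(v,i)$ for each node $v$ and each $i\le K+1$. For each epoch $i$ and tier $z$, it contains a separate copy of the time-expanded network from time $t_i$ to time $t_{i+1}$. This copy has waiting arcs, and one *link arc* of capacity $\lceil C_l/B\rceil$ for each link $l$ and each slot of the epoch. The other arcs are:

- an entry arc of cost $\tau_z$ from $(v,i)$ to node $v$ at time $t_i$ in this copy;
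- an exit arc from node $v$ at time $t_{i+1}$ in this copy to $(v,i+1)$;
- an idle arc from $(v,i)$ to $(v,i+1)$;
- a drop arc of cost 1 from every boundary node to $\bot$;
- a delivery arc from $(D,K+1)$ to $\bot$.

Only link arcs have finite capacities, and only entry and drop arcs have nonzero costs. Let $\mathcal N_i$ be the part of this network from boundary $i$ onward. Let $V_i(u)$ be the minimum cost of sending $u(v)$ units from each $(v,i)$ to $\bot$.

**Algorithm 1: Rerouting with Tolls.** At the beginning of each epoch $i$:

1. Let $x_i(v)$ count the packets already at $v$, including delivered packets at $D$. Let $a_i(v)$ count the new arrivals, and set $u_i=x_i+a_i$.
2. Find an integral minimum-cost flow in $\mathcal N_i$ with supply $u_i$. Decompose it into one path per packet.
3. Drop the packets whose paths use a drop arc at boundary $i$. Move the others along their paths until the epoch ends.

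### B. Complexity of the Algorithm

The algorithm solves $K$ minimum-cost flow problems. If the network has $E$ links and $O(E)$ nodes, each problem has $O(ZET)$ arcs.

### C. Competitive Ratio Analysis

A *potential* on $\mathcal N_i$ is a function $\pi$ on its nodes such that $\pi(\bot)=0$ and $\pi(a)\le\pi(b)+\mathrm{cost}(a,b)$ for every uncapacitated arc $(a,b)$. For a link arc $e=(a,b)$ of capacity $c_e$, let $\beta_e(\pi)=\max\{0,\pi(a)-\pi(b)\}$. Linear programming duality gives
$$V_i(u)=\max_\pi J_i(u,\pi),\qquad J_i(u,\pi)=\sum_vu(v)\pi(v,i)-\sum_ec_e\beta_e(\pi). \tag{2}$$

We first show, by a standard lattice argument [14], that arrivals need never lower a potential.

**Lemma 1.** There are maximizers $\pi_i$ of $J_i(u_i,\cdot)$, for $i=1,\dots,K$, such that $\pi_{i+1}\ge\pi_i$ on $\mathcal N_{i+1}$.

*Proof:* Suppose that $\pi_i$ has been chosen, and let $\pi'$ be its restriction to $\mathcal N_{i+1}$. The flow found in epoch $i$, restricted to $\mathcal N_{i+1}$, has supply $x_{i+1}$ and satisfies complementary slackness with $\pi'$. Hence $\pi'$ maximizes $J_{i+1}(x_{i+1},\cdot)$.

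Let $\pi$ maximize $J_{i+1}(u_{i+1},\cdot)$. The pointwise maximum $\pi\vee\pi'$ and minimum $\pi\wedge\pi'$ are potentials. Since $\beta_e$ is a convex function of a difference,
$$\beta_e(\pi\vee\pi')+\beta_e(\pi\wedge\pi')\le\beta_e(\pi)+\beta_e(\pi').$$
Also, $(\pi\vee\pi')-\pi=\pi'-(\pi\wedge\pi')\ge0$ and $u_{i+1}\ge x_{i+1}$. Therefore
$$J_{i+1}(u_{i+1},\pi\vee\pi')-J_{i+1}(u_{i+1},\pi)\ge J_{i+1}(x_{i+1},\pi')-J_{i+1}(x_{i+1},\pi\wedge\pi')\ge0.$$
We take $\pi_{i+1}=\pi\vee\pi'$. ∎

Let $M_i$ be the total toll that the flow found in epoch $i$ pays for that epoch. Let $Q_i$ be the sum of $c_e\beta_e(\pi_i)$ over the link arcs in tier 1 of epoch $i$. The next lemma bounds these link prices without counting the links on a route.

**Lemma 2.** $BQ_i\le M_i$.

*Proof:* Set the capacities of the link arcs in tier 1 of epoch $i$ to zero. The function $\pi_i$ is still a potential, so by (2) the minimum cost is now at least $V_i(u_i)+Q_i$.

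We obtain a feasible flow for the modified network as follows. For each $z<Z$, move the packets that use tier $z$ in epoch $i$ to the same route in tier $z+1$, and leave later epochs unchanged. Drop the packets of tier $Z$ at boundary $i$. Each toll of epoch $i$ is multiplied by $\gamma$, and no other cost increases. The minimum cost is thus at most $V_i(u_i)+(\gamma-1)M_i$, and $\gamma-1=1/B$. ∎

**Theorem 1.** In every frame, Algorithm 1 sends at most $Z\lceil C_l/B\rceil$ packets per slot over link $l$ and delivers at least $(1-\Lambda\gamma^{-Z})\Gamma_{opt}$ packets. In particular, redundancy $\lceil\log(\Lambda\theta)\rceil$ suffices for $\theta$-reliability with any capacities, and
$$R_{all}(K,L,\theta)\le\max\{1,\ \ln\Lambda+\ln\theta\}.$$

*Proof:* The capacity bound holds by construction. Suppose that $N$ packets arrive and $\Gamma$ are delivered, and let $M=\sum_iM_i$. If $d_i$ packets are dropped at boundary $i$, then
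$$V_i(u_i)=M_i+d_i+V_{i+1}(x_{i+1}).$$
Moreover, $x_1=0$, and $V_{K+1}(x_{K+1})$ counts the remaining packets that are not at $D$. Summing over $i$ and using $V_i(x_i)\ge J_i(x_i,\pi_i)$, we have
$$M+N-\Gamma=\sum_i\big[V_i(u_i)-V_i(x_i)\big]\le\sum_i\sum_va_i(v)\pi_i(v,i). \tag{3}$$

We bound the right side packet by packet. Fix an optimal offline schedule. We may assume that its routes are simple, because a cycle can be replaced by waiting. A packet that this schedule does not deliver contributes at most 1, because of its drop arc.

Now consider a packet that the schedule delivers, and let $v_j$ be its position at time $t_j$. If the packet does not move in epoch $j$, the idle arc gives $\pi_j(v_j,j)\le\pi_j(v_{j+1},j+1)$. If it moves, we follow its route through tier 1 and obtain
$$\pi_j(v_j,j)\le\tau_1+\sum_e\beta_e(\pi_j)+\pi_j(v_{j+1},j+1),$$
where the sum is over its transmissions in epoch $j$. By Lemma 1, these inequalities can be chained over successive epochs. The chain ends with $\pi_K(D,K+1)\le0$.

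The packet moves in at most $\Lambda$ epochs. The whole schedule uses each link arc $e$ at most $Bc_e$ times. Hence the right side of (3) is at most
$$(N-\Gamma_{opt})+\Lambda\tau_1\Gamma_{opt}+B\sum_jQ_j.$$
By Lemma 2, the last term is at most $M$. This gives $\Gamma\ge(1-\Lambda\tau_1)\Gamma_{opt}$, where $\tau_1=\gamma^{-Z}$.

Finally, take $Z=\lceil\ln(\Lambda\theta)/\ln\gamma\rceil$. With $B=1$, the redundancy is $\lceil\log(\Lambda\theta)\rceil$. In general, capacities are multiplied by at most $Z(1/B+1/C_{\min})$. This tends to $\ln(\Lambda\theta)$ when $C_{\min}\to\infty$ and then $B\to\infty$. ∎

For example, suppose that sensors report four times per frame and that 99% of the optimum must be delivered. With large capacities, a factor of 6.0 suffices for any route length. The bound of [1] is 9.2 when $L=100$, and it grows with $L$.

## V. A Lower Bound for All Online Policies

### A. Blocks

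A *block* is an acyclic network with an entry and an exit, together with a random pattern of arrivals at its internal nodes. All paths from entry to exit have the same number of links, which is the *length* of the block. Each block also has a *width*. A copy of a block is *active* if its arrivals occur, and *idle* if it receives none.

Fix any positive integer $C$. The basic blocks $P_0$ and $P_1$ are paths of two links of capacity $C$, and both have width $C$. The block $P_0$ has no arrivals. In $P_1$, exactly $C$ packets arrive at the middle node.

From a block $G$ of width $w$ and length $\ell$, we build two larger blocks.

- **The fork $\mathsf F_q(G)$, for $q\ge2$.** A link of capacity $qw$ leads from the entry to a *fork node*. From there, $q$ parallel copies of $G$ lead to the exit. Exactly $w$ packets arrive at the fork node. One copy, chosen uniformly, is idle, and the others are active. The width is $qw$ and the length is $\ell+1$.
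- **The doubling $\mathsf S(G)$.** Two *pairs* are placed in series, where a pair consists of two parallel copies of $G$. In each pair, one uniformly chosen copy is active and the other is idle. The width is $2w$ and the length is $2\ell$.

All random choices are independent.

Under the original capacities, an idle block can carry a number of packets equal to its width from entry to exit. An active block receives at most that many packets and can carry all of them to its exit. Both facts follow by induction. In a fork, the packets at the fork node use the idle copy. In a doubling, the packets from the first pair use the idle copy of the second pair. If the block is built from $P_1$, its number of packets equals its width.

In this section, we turn a block into a frame as follows. The exit is $D$, the length is $T$, and packets at distance $j$ from the entry arrive in slot $j+1$. All packets can then be delivered offline. A packet that ever waits misses the deadline, so we regard it as dropped.

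### B. Analysis

Fix the redundancy $R$. For $0<p\le1$ and $b\ge0$, call an active block of width $w$ *$(p,b)$-bounded* if the following holds. Whenever a deterministic online policy is given $X$ additional packets at the entry in the first slot, the expected number of packets that reach the exit on time is at most $(1-p)X+bw$. The block $P_1$ is $(1,R)$-bounded because of its last link.

**Lemma 3.** Let $G$ be $(p,b)$-bounded, and let $\alpha=1-1/q$. Then $\mathsf F_q(G)$ is $\big(\alpha p,\ \frac{1-\alpha p}{q}+\alpha b\big)$-bounded, and $\mathsf S(G)$ is $\big(p(1-\frac p4),\ b(1-\frac p4)\big)$-bounded.

*Proof:* First consider $k$ parallel copies of $G$, each of which is active with probability $\delta$. Suppose that $Y$ packets are at their common entry. The policy sends $Y_j$ of them into copy $j$ before any packet arrives inside the copies. Thus $Y_j$ does not depend on which copies are active.

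Condition on the set of active copies and on the arrivals in all copies other than $j$. The policy then acts on copy $j$ as a deterministic online policy. Its expected output from this copy is at most $(1-p)Y_j+bw$ if the copy is active, and at most $Y_j$ otherwise. The expected total output is therefore at most
$$(1-\delta p)Y+\delta bkw. \tag{4}$$

For the fork, apply (4) with $k=q$, $\delta=\alpha$, and $Y\le X+w$.

For the doubling, apply (4) with $k=2$ and $\delta=1/2$ to the first pair. Then condition on the arrivals in the first pair and apply it to the second. The expected output is at most
$$(1-p/2)^2X+(2-p/2)bw,$$
which is the claimed bound for width $2w$. ∎

We will use the following property of the map $p\mapsto p'=p(1-p/4)$ on $(0,1]$:
$$\frac14\le\frac1{p'}-\frac1p=\frac1{4-p}\le\frac13. \tag{5}$$

**Theorem 2.** Let $n\ge0$ and $C\ge1$ be integers. The following statements hold for all randomized online policies, on arrival sequences in which every packet can be delivered offline.

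(a) There is a frame with $K=2^n$, $L=2^{n+1}$, and $L^2/2$ links of capacity $C$, in which no policy with redundancy $R$ can guarantee more than an $R/(1+n/4)$ fraction of the packets.

(b) If $\Lambda\ge2^n(2+\ln\theta)^2$, there is a frame with $C_{\min}\ge C$ in which every $\theta$-reliable policy has
$$R\ge\ln\theta+\Big(1-\frac1\theta\Big)\frac n4-1.$$

*Proof:* By Lemma 3, each fork multiplies $p$ by $\alpha$ and increases $(1-b)/p$ by $1/q$. Hence $\mathsf F_q^m(P_1)$ is $(p,b)$-bounded with
$$p=\alpha^m,\qquad b=1-p\,(1+m/q-R).$$
Each doubling preserves $b/p$ and, by (5), increases $1/p$ by at least $1/4$. Take $X=0$ in the block $\mathsf S^n(\mathsf F_q^m(P_1))$. A deterministic policy then delivers an expected fraction of at most
$$\frac{1-p\,(1+m/q-R)}{1+np/4}. \tag{6}$$
Averaging over a policy's random bits extends this bound to randomized policies. For each such policy, the bound therefore holds for some fixed arrival sequence.

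Taking $m=0$ proves (a).

For (b), take $q=\lceil\ln\theta\rceil+1$ and $m=\lfloor(q-1)\ln\theta\rfloor$. The length is $2^n(m+2)\le2^n(2+\ln\theta)^2$, which also bounds the number of arrival slots. We have $\ln(1/p)\le m/(q-1)\le\ln\theta$ and
$$1+\frac mq\ge1+\ln\theta-\frac{\ln\theta+1}{q}\ge\ln\theta.$$
If (6) is at least $1-1/\theta$, then
$$R\ge\ln\theta+\Big(1-\frac1\theta\Big)\frac n4-\frac1{p\theta}.$$
Since $p\theta\ge1$, the claim follows. ∎

With $R=1$, part (a) gives a competitive ratio of at least $(3+\log L)/4$. The $O(\log L)$ ratio that [1] obtains for large capacities is therefore of the best possible order even when all packets are interchangeable. The number of arrivals in each slot is also fixed in these frames, so a perfect forecast of the traffic volume does not help.

## VI. A Lower Bound for Source Routing

### A. Construction

In Section V, copies that lie in series receive their packets in different slots. Against source routing, many of these copies can share the same slots, because earlier packets cannot change their routes. This lets us nest the construction $s$ times with only $s$ times as many arrival slots.

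Fix positive integers $n$ and $s$, and define
$$G_0=P_0,\qquad G_i=\mathsf S^n(\mathsf F_2(G_{i-1})),\quad i=1,\dots,s.$$
Let $w$ be the width of $G_s$, and let $\ell_i$ be the length of $G_i$. The fork nodes introduced in forming $G_i$ have *level* $i$. Within a copy of $G_i$, these nodes lie at $2^n$ different distances from the entry. We number these distances in increasing order and call them *positions* $1,\dots,2^n$. A packet has the level and position of its fork node.

An active copy of $G_i$ has one active level-$i$ fork at each position. Each such fork contains one active copy of $G_{i-1}$, and $G_i$ is $2^{n+1}$ times as wide as $G_{i-1}$. It follows that the active copies of $G_i$ have total width $2^{i-s}w$. There are $2^{i-s-1}w$ packets of level $i$, divided equally among the positions.

We now specify the timing. Let $K_0=s2^n$ and $T=K_0+\ell_s$, and let $D$ be the exit of $G_s$. All packets of level $i$ and position $a$ arrive in slot
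$$t(i,a)=(s-i)2^n+a.$$
Thus higher levels arrive first, and all copies of one level proceed simultaneously.

Every fork node, active or not, is given a private feeder path, and its packets arrive at the start of this path. If the node has level $i$, position $a$, and distance $j$ from the entry of $G_s$, then its feeder has $K_0+j+1-t(i,a)$ links. Their capacity is the width of $G_{i-1}$.

Again, no delivered packet can wait. A link of $G_s$ whose tail is at distance $j$ is useful only in slot $K_0+j+1$. All packets, of which there are at most $w$, can be delivered offline.

Since $\ell_0=2$ and $\ell_i=2^n(\ell_{i-1}+1)\le\frac32\,2^n\ell_{i-1}$, the number of links on any path is at most
$$T\le2^{ns}\big(s+2(3/2)^s\big)\le8^{ns}.$$

### B. Analysis

For the analysis only, *mark* each active copy of $P_0$ independently with probability $1/n$. A route *hits* if it traverses a marked copy. We show that many more routes hit than the marked copies can carry.

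**Lemma 4.** Suppose that each packet is assigned a route in its arrival slot. Then the expected fraction of level-$i$ packets whose routes hit is at least $\frac3{16}2^{-i}$.

*Proof:* Consider a fixed path from entry to exit of an active block. By induction, the probability that it hits inside the block is the same for all such paths. This probability is $1/n$ for $P_0$. If it is $p$ for $G$, then it is $p/2$ for $\mathsf F_2(G)$, and it is $1-(1-p/2)^2=p(1-p/4)$ for $\mathsf S(G)$.

Let $p_i$ be this probability for $G_i$. By (5), $1/p_i\le2/p_{i-1}+n/3$. Hence $1/p_i+n/3$ at most doubles at each level, and
$$p_i\ge\frac{3}{4n}\,2^{-i}. \tag{7}$$

Fix $i$. Let $H_j=\mathsf S^j(\mathsf F_2(G_{i-1}))$, and let $\rho_j$ be its hitting probability, so that $\rho_n=p_i$. The fork node of a level-$i$ packet lies in nested copies of $H_0,\dots,H_n$. Let $I\subseteq\{0,\dots,n-1\}$ be the set of indices $j$ for which its copy of $H_j$ belongs to the first pair of its copy of $H_{j+1}$. For each $j\in I$, every route of the packet must cross the corresponding second pair.

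These second pairs have no links in common. Each contains only fork nodes of lower level, or of level $i$ and later position. The choice of the active copy in such a pair, and all choices inside it, therefore affect only later arrival slots. Conditioned on all arrivals up to and including the packet's slot, these choices and the marks retain their original independent distributions.

Whichever route is assigned, the probability that it does not hit is thus at most $\prod_{j\in I}(1-\rho_j/2)$. As the position ranges over its $2^n$ values, $I$ ranges over all subsets of $\{0,\dots,n-1\}$. The average of this product over positions is
$$\prod_{j=0}^{n-1}\Big(1-\frac{\rho_j}{4}\Big)=\frac{\rho_n}{\rho_0}.$$
By (5) and (7), the expected fraction of routes that hit is at least
$$1-\frac{\rho_n}{\rho_0}=\rho_n\Big(\frac1{\rho_n}-\frac1{\rho_0}\Big)\ge\frac{np_i}{4}\ge\frac3{16}2^{-i}.\qquad∎$$

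**Theorem 3.** Let $n$, $s$, and $C$ be positive integers, and suppose that $K\ge s2^n$, $L\ge8^{ns}$, and $\theta\ge2^{s+4}$. There is a frame with $C_{\min}\ge C$ in which every $\theta$-reliable source-routed policy has
$$R\ge\frac{ns}{32}.$$
This holds for randomized policies, and on arrival sequences in which every packet can be delivered offline.

*Proof:* Use the frame above, and fix the policy's random bits. Assign an arbitrary route to each rejected packet in its arrival slot. By Lemma 4, the expected number of packets whose routes hit is at least
$$\sum_{i=1}^s2^{i-s-1}w\cdot\frac3{16}2^{-i}=\frac{3s}{32}\,2^{-s}w.$$

Each marked copy carries at most $RC$ delivered packets, because each of its links is useful in only one slot. The marked copies have expected total width $2^{-s}w/n$. However the policy chooses which packets to drop, its expected loss is therefore at least
$$\Big(\frac{3s}{32}-\frac Rn\Big)2^{-s}w.$$
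The same bound holds after averaging over the policy's random bits.

A $\theta$-reliable policy loses at most $w/\theta\le2^{-s}w/16$ packets in expectation. Hence $R\ge n(3s-2)/32\ge ns/32$. ∎

Theorem 3 applies to every rule that fixes routes at the source. In particular, no choice of link prices in the policies of [1] can achieve the guarantee of Theorem 1.

## VII. A Matching Source-Routed Policy

### A. Algorithm Description

We now show that source routing never needs more than $O(\log K\cdot\log\theta)$ redundancy when capacities are large. We assume that $K\ge2$ and $C_{\min}\ge K$.

Let $\mathcal G$ be the time-expanded network with nodes $(v,t)$, uncapacitated waiting arcs, and sink $(D,T+1)$. For each link $l$ from $u$ to $v$ and each slot $t$, write $e=(l,t)$ and add a node $o_e$. An uncapacitated arc leads from $(u,t)$ to $o_e$. The arc $e$, of capacity $C_e=C_l$, leads from $o_e$ to $(v,t+1)$.

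A supply vector is *routable* in a subnetwork if it can be sent to the sink there within these capacities. A *test vector* $h$ places a supply $h_e\ge0$ at each node $o_e$. For a flow $y$, write
$$|h|=\sum_eh_e,\qquad\langle h,y\rangle=\sum_e\frac{h_ey_e}{C_e}.$$
The policy routes each batch so that it overlaps little with every routable test vector.

**Lemma 5.** Let $a$ be an integral supply of $\mu$ new packets that is routable in a subnetwork $\mathcal G'$. There is an integral flow $y$ in $\mathcal G'$ with supply $a$ such that $y_e\le2C_e$ for all $e$, and
$$\langle h,y\rangle\le2\mu\ln K+\frac{3|h|}{K}$$
for every test vector $h$ that is routable in $\mathcal G'$.

*Proof:* Assume that $\mu>0$, and first fix $h$. Let $f$ be the sum of a feasible flow for $a$ and a feasible flow for $h$, so that $f_e\le2C_e$. Send the supply $a$ through the network, splitting it at each node in proportion to $f$. This gives a flow $y\le f$.

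Let $\phi(y,f)=y\ln(f/y)$, with $\phi(0,f)=0$. This function is concave and positively homogeneous, and hence superadditive. At a node other than the sink, regard any supply from $a$ as an incoming arc with $y=f$, and so with $\phi=0$. Merging the incoming arcs cannot decrease the sum of $\phi$, and splitting proportionally leaves it unchanged. At $o_e$, adding the supply $h_e$ increases the sum by
$$y_e\ln\frac{f_e}{f_e-h_e}\ge\frac{y_eh_e}{f_e}\ge\frac{y_eh_e}{2C_e},$$
where all terms are zero if $y_e=0$.

Summing over these nodes shows that the total of $\phi$ on the arcs entering the sink is at least $\langle h,y\rangle/2$. By superadditivity, this total is at most $\phi(\mu,\mu+|h|)$. Since $\ln(1+r)\le\ln K+r/K$ for $r\ge0$, we obtain
$$\langle h,y\rangle\le2\mu\ln\Big(1+\frac{|h|}{\mu}\Big)\le2\mu\ln K+\frac{2|h|}{K}. \tag{8}$$

The routable test vectors form a polytope, as do the flows with supply $a$ and $y_e\le2C_e$. The function $\langle h,y\rangle-2|h|/K$ is affine in each argument. By the minimax theorem, one flow $y$ satisfies the final bound in (8) for all $h$.

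By flow integrality, there is an integral flow with the same supply whose value on each arc is at most the ceiling of that of $y$. This flow still respects the bounds $2C_e$. Replacing $y$ by it increases $\langle h,y\rangle$ by at most $|h|/C_{\min}\le|h|/K$. ∎

Let $x_e$ count the packets scheduled on $e$, and call $e$ *heavy* if $x_e\ge(3+2\ln K)C_e$. The algorithm maintains an auxiliary flow $g$ in $\mathcal G$ with capacities $C_e$. Let $U$ be the set of nodes that cannot reach the sink in the residual network of $g$.

**Algorithm 2: Source Routing by Batches.** Initially, $x=0$ and $g=0$. In each arrival slot:

1. Accept a largest set of new packets that is routable in $\mathcal G-U$, and reject the others.
2. Schedule the accepted packets along the flow $y$ given by Lemma 5 for $\mathcal G-U$. Set $x\leftarrow x+y$.
3. While the residual network has a path from $o_e$ to the sink for some heavy $e$, augment $g$ along such a path. Then update $U$.

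### B. Competitive Ratio Analysis

**Theorem 4.** If $K\ge2$ and $C_{\min}\ge K$, then Algorithm 2 has redundancy $5+2\ln K$ and delivers at least $\Gamma_{opt}/2$ packets. Moreover, there is a deterministic $\theta$-reliable source-routed policy with redundancy $(5+2\ln K)\lceil\log\theta\rceil$.

*Proof:* After step 3, $o_e\in U$ for every heavy $e$, so a heavy arc receives no further packets. Each batch adds at most $2C_e$ packets to an arc. This proves the bound on redundancy.

Let $U_i$ be the set $U$ just before batch $i$. At that time, $g$ saturates every arc leaving $U_i$ and is zero on every arc entering $U_i$. Augmenting paths avoid $U_i$, so both properties persist, and $U$ only grows.

Let $h$ be the supply of the final flow $g$. It is positive only for heavy arcs, so all of it lies in the final set $U$. Thus $|h|$ equals the total capacity of the arcs leaving $U$.

Decompose the final flow $g$ into paths. A path that starts outside $U_i$ never enters it. Hence the restriction of $h$ to the nodes outside $U_i$ is routable in $\mathcal G-U_i$. The flow $y^i$ of batch $i$ also avoids $U_i$. If this batch has $\mu_i$ accepted packets, Lemma 5 gives
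$$\langle h,y^i\rangle\le2\mu_i\ln K+3|h|/K.$$
With $\Gamma=\sum_i\mu_i$, summing over the batches yields
$$(3+2\ln K)|h|\le\langle h,x\rangle\le2\Gamma\ln K+3|h|.$$
Therefore $|h|\le\Gamma$.

Now consider an optimal offline schedule. At most $|h|$ of its paths meet the final set $U$, since each such path must leave $U$. Its other packets from batch $i$ are routable in $\mathcal G-U_i$, so there are at most $\mu_i$ of them. Hence $\Gamma_{opt}\le|h|+\Gamma\le2\Gamma$.

For the second claim, run $\lceil\log\theta\rceil$ instances of Algorithm 2 on separate shares of capacity. The packets rejected by one instance are offered to the next in the same slot. If the first $j$ instances deliver $\Gamma^{(j)}$ packets in total, then the input of the next instance has optimum at least $\Gamma_{opt}-\Gamma^{(j)}$. By induction, $\Gamma_{opt}-\Gamma^{(j)}\le2^{-j}\Gamma_{opt}$. ∎

We now combine the bounds.

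**Theorem 5.** For $\theta\ge2$ and $\min\{K,L\}\ge(2+\log\theta)^3$,
$$R_{all}(K,L,\theta)=\Theta\big(\log\min\{K,L\}+\log\theta\big),$$
$$R_{src}(K,L,\theta)=\Theta\big(\min\{\log L+\log\theta,\ \log K\cdot\log\theta\}\big),$$
where the implied constants are absolute.

*Proof:* The upper bounds follow from Theorem 1, (1), and Theorem 4.

For the first lower bound, apply Theorem 2(b) with $n=\lfloor\frac13\log\Lambda\rfloor\ge\frac16\log\Lambda$. Since $R\ge1$, it gives $2R\ge\ln\theta+n/8$.

For the second, let $\Psi$ denote the minimum in the statement. If $\theta<256$, then $\Psi=O(\log\Lambda)$, and the first lower bound suffices. Otherwise, let $s=\lfloor\log\theta\rfloor-4\ge\frac13\log\theta$. If $\log L<3s$, then $\Psi\le4\log\theta$, and the first lower bound again suffices.

In the remaining case, take
$$n=\Big\lfloor\min\Big\{\log\frac Ks,\ \frac{\log L}{3s}\Big\}\Big\rfloor.$$
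Since $K/s\ge K^{2/3}\ge9$, we have $n\ge1$, and Theorem 3 applies. Finally,
$$ns\ge\tfrac12\min\big\{\tfrac23s\log K,\ \tfrac13\log L\big\}=\Omega(\Psi),$$
because $\log\theta\le3s\le\log L$. ∎

## VIII. Conclusion

We have studied the redundancy needed for reliable delivery to one destination by one deadline, with $K$ announced arrival slots. For large capacities and $\min\{K,L\}\ge(2+\log\theta)^3$, we have determined it up to constant factors, both with and without rerouting. In this range, source routing can improve on the order of the bound of Deng and Hou exactly when $\log K\cdot\log\theta=o(\log L)$. Rerouting replaces $L$ by $\min\{K,L\}$, and no online policy improves on that order.

The leading constants remain open. For example, at a fixed high reliability and large $\Lambda$, our bounds place the coefficient of $\ln\Lambda$ in $R_{all}$ between about $1/(4\ln2)\approx0.36$ and 1. It is also open whether Theorem 1 holds when the policy knows the number of arrival slots but not their times.

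## References

[1] H. Deng and I-H. Hou, "On the capacity requirement for arbitrary end-to-end deadline and reliability guarantees in multi-hop networks," arXiv:1704.04857, 2017.

[2] H. Deng, T. Zhao, and I-H. Hou, "Online routing and scheduling with capacity redundancy for timely delivery guarantees in multihop networks," *IEEE/ACM Trans. Networking*, 2019.

[3] Z. Mao, C. E. Koksal, and N. B. Shroff, "Optimal online scheduling with arbitrary hard deadlines in multihop communication networks," *IEEE/ACM Trans. Networking*, 2016.

[4] B. Awerbuch, Y. Azar, and S. Plotkin, "Throughput-competitive on-line routing," in *Proc. FOCS*, 1993.

[5] N. Buchbinder and J. Naor, "Improved bounds for online routing and packing via a primal-dual approach," in *Proc. FOCS*, 2006.

[6] T. Tröbst and R. Udwani, "Almost tight bounds for online hypergraph matching," arXiv:2402.08775, 2024.

[7] T. Lavastida, B. Moseley, R. Ravi, and C. Xu, "Learnable and instance-robust predictions for online matching, flows and load balancing," arXiv:2011.11743, 2020.

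[8] D. Hathcock, B. Jin, K. Patton, S. Sarkar, and M. Zlatin, "The online submodular assignment problem," arXiv:2401.06981, 2024.

[9] Y. Feng and R. Niazadeh, "Batching and optimal multi-stage bipartite allocations," arXiv:2211.16581, 2022.

[10] Y. Azar, J. Naor, and R. Rom, "The competitiveness of on-line assignments," *J. Algorithms*, 1995.

[11] B. Kalyanasundaram and K. Pruhs, "An optimal deterministic algorithm for online b-matching," *Theoretical Computer Science*, 2000.

[12] M. Imase and B. M. Waxman, "Dynamic Steiner tree problem," *SIAM J. Discrete Mathematics*, 1991.

[13] Y. Bartal and S. Leonardi, "On-line routing in all-optical networks," *Theoretical Computer Science*, 1999.

[14] D. M. Topkis, "Minimizing a submodular function on a lattice," *Operations Research*, 1978.
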